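# How Much of a Joint Distribution Survives Data Swapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Swapping the columns of a data-set independently is meant to destroy the relations among its variables. We measure what remains when every column shows a fixed fraction, less than one, of the $n$ records. For any number $m$ of variables and any two joint distributions, we define an explicit divergence $\Delta_n$, in which each possible record is weighted by its chance of being correctly linked. The Hellinger affinity of the two releases is at least $e^{-C\Delta_n}-Ce^{-cn}$, and at most both $(1+\Delta_n)^{-c}$ and $e^{-c\Delta_n/L}$. Here $L=1$ for two variables, $L=(\log en)^{m-1}$ for more, and the constants depend only on $m$ and the fraction. Thus $\Delta_n$ decides exactly when two distributions can be told apart after swapping. We also obtain an oracle inequality for estimating the joint distribution and a lower bound on disclosure. The correlation of a bivariate $t$ distribution with known marginals can still be estimated, at the optimal rate $(\log n)^{-1/2}$. For continuous data, the affinity bounds extend, with exponentially small errors, to conditional masking of all variables when the swapped cells are identified and a record may be its own donor.

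## 1 Introduction

A method of masking data is judged by two things:

1. what a statistician can still learn about the population;
2. what an intruder can still learn about an individual.

Data swapping [4] protects individuals by exchanging values between records. Ghatak and Roy [6] start from the view that it keeps the distribution of each variable and loses all information on correlation. They propose conditional masking, in which a value is either replaced by that of a random donor or perturbed by noise. Their paper closes by asking what can be learnt about dependence when several variables are masked.

Even the case of pure swapping is delicate. Columns with unknown pairing form a *broken sample*, and DeGroot and Goel [5] studied the estimation of a normal correlation from one. Bai and Hsing [1] gave conditions under which consistent discrimination is impossible. Jiao, Wu and Xu [8] proved the converse for testing a fixed bivariate law against independence, allowing one of the two files to be incomplete. For laws that change with $n$, they and Paslev and Huleihel [15] give separate necessary and sufficient conditions, which in [8] match for the Gaussian and Bernoulli models. Other recent work treats linear dependence [7], many independent broken batches [2], and recovery of the matching among several files [17].

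Estimation requires more than a test of independence. One must know how far apart the releases from *two dependent laws* are, including laws that approach each other as $n$ grows. For unmasked data this is measured by $n$ times the squared Hellinger distance. In this paper we find the corresponding quantity for swapped data, for any number of variables and without regularity assumptions. We know of no earlier two-sided bound of this generality.

Our impossibility results use one feature of the swap in [6]: donors are drawn with replacement, so each swapped column misses a constant fraction of the records. Our tests and estimators do not need this feature, and they also work for complete broken samples.

In Section 2 we describe the model and state the results. Section 3 gives two examples. Section 4 transfers the results to actual swapping procedures, including conditional masking. Section 5 concludes, and the proofs are in the Appendix.

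## 2 Basic Problem

Let $X_i=(X_{i1},\dots,X_{im})$, $1\le i\le n$, be independent records with law $P$ on a product $E_1\times\dots\times E_m$ of standard Borel spaces. Retain each cell independently with probability $\theta$. For each column, release only the multiset of its retained values. We call this release the **$\theta$-table**. The case $\theta=1$ is the complete broken sample.

For a nonempty set $S$ of columns, write $E_S=\prod_{j\in S}E_j$, and let $Q_S$ be the marginal on $E_S$ of a finite measure $Q$. Put
$$M_S[Q]=\sum_{\pi}\ \bigotimes_{B\in\pi}nQ_B ,$$
where $\pi$ runs over the partitions of $S$. Given two laws $P,P'$, put
$$R=P+P',\qquad M_S=M_S[R],\qquad D_S=n(P'_S-P_S),\qquad \phi_S=\frac{dD_S}{dM_S},$$
and define
$$\Delta_S=\int\phi_S^2\,dM_S,\qquad \Delta_n(P,P')=\sum_{S\neq\emptyset}\Delta_S. \tag{2.1}$$

To interpret this, assemble a tuple by taking one released value from each column in $S$. The partition $\pi$ records which of these values come from a common individual. The term $nR_S$ of $M_S$ counts genuine tuples, and the other terms count accidental ones. So $\ell_S=n\,dR_S/dM_S$ plays the role of the probability that a tuple is genuine, and
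$$\Delta_S=n\int \ell_S\,\frac{(dP_S-dP'_S)^2}{dP_S+dP'_S}.$$
Without the factor $\ell_S$, the integral is the squared Hellinger distance up to a factor of two.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise they depend only on $m$ and $\theta$. We set $L=1$ if $m\le2$ and $L=(\log en)^{m-1}$ if $m\ge3$.

### 2.1 Distance between two releases

Let $\rho_n(P,P')=\int\sqrt{dp\,dp'}$ be the affinity between the laws $p,p'$ of the $\theta$-table under $P$ and $P'$.

**Theorem 2.1.** *Let $0<\theta<1$. For every $n$ and all $P,P'$, with $\Delta=\Delta_n(P,P')$,*
$$e^{-C\Delta}-Ce^{-cn}\ \le\ \rho_n(P,P')\ \le\ \min\big\{(1+\Delta)^{-c},\ e^{-c\Delta/L}\big\}. \tag{2.2}$$
*The right inequality also holds for $\theta=1$.*

The least sum of the two error probabilities of a test lies between $\rho_n^2/2$ and $\rho_n$. Hence, for fixed $m$ and $\theta<1$, and for laws and spaces that may change arbitrarily with $n$:

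- the releases are asymptotically indistinguishable if and only if $\Delta_n\to0$;
- they can be distinguished with vanishing error if and only if $\Delta_n\to\infty$;
- for $C\le\Delta_n\le cn$, the optimal error exponent lies between $c\Delta_n/L$ and $C\Delta_n$.

The left inequality can fail for $\theta=1$. Compare three independent fair bits with three fair bits conditioned to have even sum. Then $\Delta_n=O(1/n)$, but the parity of the whole table distinguishes the two laws with constant advantage.

### 2.2 Estimation of the joint distribution

The tests behind Theorem 2.1 tolerate errors in the hypotheses. They therefore give an estimator for an arbitrary finite list of models.

**Theorem 2.2.** *Let $0<\theta\le1$.*

*(i) Given $P,P'$, put $\tau=c\Delta_n(P,P')/L$. There is a test, based on the $\theta$-table, between $\{Q:\Delta_n(Q,P)\le\tau\}$ and $\{Q:\Delta_n(Q,P')\le\tau\}$ whose error probabilities are all at most $e^{1-\tau}$.*

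*(ii) Given laws $P^1,\dots,P^J$, there is an estimator $\hat P$ such that, for every true law $P$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\Delta_n(\hat P,P)\le CL\Big(\min_j\Delta_n(P^j,P)+\log\frac{eJ}{\alpha}\Big).$$

### 2.3 Estimation of correlation

A normal correlation cannot be estimated consistently from a broken sample [1]. With heavy tails, which are common in income data, the answer can be different.

**Theorem 2.3.** *Let $0<\theta<1$, $\nu>2$ and $0<r_0<1$. Suppose the records have the standard bivariate $t$ distribution with known degrees of freedom $\nu$ and correlation $r$. For all large $n$,*
$$\frac{c}{\log n}\le\inf_{\hat r}\sup_{|r|\le r_0}E_r(\hat r-r)^2\le\frac{C}{\log n},$$
*where $\hat r$ is computed from the $\theta$-table and the constants depend on $\theta,\nu,r_0$. The upper bound also holds for $\theta=1$.*

### 2.4 Disclosure Risk

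Fix a set $S$ of at least two columns and a column $j\in S$. For each released entry of column $j$, an intruder guesses which entries of the other columns in $S$ belong to the same individual.

**Theorem 2.4.** *Let $0<\theta\le1$. Given $P,P'$, there is a guessing rule whose expected numbers of correct guesses under $P$ and under $P'$ add up to at least $2^{1-|S|}\theta^{|S|}\Delta_S$.*

Suppose $\theta<1$ and two laws with the same one-dimensional marginals can be distinguished consistently. By Theorems 2.1 and 2.4, under at least one of them an intruder who knows the two laws makes an unbounded expected number of correct links.

## 3 Examples

**Two fixed bivariate laws.** Let $m=2$ and $\theta<1$. If the marginals of $P$ and $P'$ differ, then $\Delta_n\to\infty$. If both have marginals $\mu_1,\mu_2$, then
$$\Delta_n=\int\frac{(dP-dP')^2}{dR/n+4\,d(\mu_1\otimes\mu_2)}.$$
By monotone convergence, consistent discrimination is impossible exactly when the *difference* $P-P'$ has a square-integrable density with respect to $\mu_1\otimes\mu_2$. Neither law needs to have a density. For $P'=\mu_1\otimes\mu_2$ this is the criterion found in [8] for files of unequal sizes.

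**A hidden accounting identity.** Let $m\ge2$, and let $X_1,\dots,X_{m-1}$ be independent uniform variables on the circle $\mathbb R/\mathbb Z$. Define $X_m$ by $X_1+\dots+X_m=\sigma W$. Here $0<\sigma\le1$ is known, and $W$ is independent of $X_1,\dots,X_{m-1}$ with a density $f$ on $[0,1]$ satisfying $1/2\le f\le2$. Every proper marginal is uniform, so (2.1) gives
$$\Delta_n\asymp n_*\|f-f'\|_2^2,\qquad n_*=\frac{n}{1+\sigma n^{m-1}}.$$
The swapped table is therefore worth about $n_*$ intact records.

Suppose also that $f$ has Hölder seminorm of order $\beta$ at most one, that $n_*\ge1$, and that $\theta<1$. This class has an $\varepsilon$-net of log-size $O(\varepsilon^{-1/\beta})$. Theorem 2.2(ii) then gives mean integrated squared error $O(Ln_*^{-2\beta/(2\beta+1)})$. For large $n$, Assouad's lemma and Theorem 2.1, applied to the usual cube of bumps, give the same lower bound without $L$.

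For three variables and $n^{-2}\ll\sigma\ll n^{-1}$, we have $n_*\to\infty$, although the variables are pairwise independent and the link probability tends to zero.

## 4 Swapping Procedures

Consider the following releases. In (a) and (c) we assume, as in [6], that each variable has a continuous distribution. Unlike [6], we allow a record to be its own donor.

**(a) Swapping with replacement.** Each cell is independently replaced by the value, in the same column, of a uniformly chosen record.

**(b) Swapping followed by sampling.** The columns are permuted independently and uniformly, and $\lfloor\alpha n\rfloor$ random rows are released, where $0<\alpha<1$.

**(c) Conditional masking of all variables.** Each cell is independently swapped as in (a) with probability $p\in(0,1)$. Otherwise, independent noise of any known law is added to it. The release shows which cells were swapped.

For (c), give each record an extra variable $X_{i0}$. It consists of the set of unswapped cells, conditioned to be nonempty, and the noisy values in those cells. In this case $\Delta_n$ and $L$ refer to the enlarged records with $m+1$ variables.

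**Theorem 4.1.** *For each of (a), (b) and (c), Theorem 2.1 holds with $Ce^{-cn}$ added to the right side of (2.2). Theorem 2.2 holds with its error probabilities increased by $Ce^{-cn}$. The constants depend only on $m$ and on $\alpha$ or $p$. If the swapped cells in (c) are not identified, the left inequality of (2.2) remains valid.*

## 5 Conclusion

When every column is incomplete, swapping discounts the information in each tuple by the probability that the tuple is genuine. This one rule governs discrimination between any two laws, supports estimation, and ties the information that remains to disclosure.

Some questions are left open. We do not know whether the factor $L$ can be removed for $m\ge3$. We have not tracked the dependence of the constants on $m$. For releases with a complete column we have tests but no matching impossibility bound. For conditional masking with unidentified swaps we have only the impossibility bound.

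## 6 Appendix

### 6.1 Notation and a lemma

Take refining finite partitions of the spaces $E_j$ that generate their $\sigma$-fields. Grouping values commutes with forming the table and the measures $M_S$. It replaces $\phi_S$ by a conditional expectation under $M_S$. By martingale convergence, $\Delta_n$ increases and $\rho_n$ decreases to the ungrouped value.

It therefore suffices to prove Theorem 2.1 and Lemma 6.1(iii) for finite spaces. The same is true of Theorem 2.2(i): choose a grouping that retains half of $\Delta_n(P,P')$. **In Sections 6.1–6.3 the spaces are finite**, $0/0=0$, and $\Delta=\Delta_n(P,P')$.

A *tuple* is a point of some $E_B$, and $x\subset y$ means that $x$ is a sub-tuple of $y$. The *fragment* of a record is its tuple of retained cells, which may be empty. Under $P$ it has law
$$G(y)=\theta^{|U|}(1-\theta)^{m-|U|}P_U(y),\qquad y\in E_U .$$
A table $\omega$ is the multiset sum of its fragments.

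Attach an indeterminate $z_e$ to each possible entry $e$ of each column, and put $w_e=z_e-1$. Write $z^\omega=\prod_{e\in\omega}z_e$ and $w^x=\prod_{e\in x}w_e$, so that $z^y=\sum_{x\subset y}w^x$. We identify a law of tables with its generating function. The $\theta$-table then has law $g^n$, where
$$g=\sum_yG(y)z^y=1+\sum_{S\ne\emptyset}\theta^{|S|}\sum_{x\in E_S}P_S(x)w^x .$$
Define $G',g'$ in the same way from $P'$. With $M_\emptyset=1$, the definition of $M_S$ gives
$$M_A\otimes M_B\le M_{A\cup B}\qquad(A\cap B=\emptyset). \tag{6.1}$$

Put $\kappa_B=n\min(P_B,P'_B)$ and $N_S=\sum_\pi\bigotimes_{B\in\pi}\kappa_B$. A nonempty tuple $x\in E_B$ is *exposed* if $nR_B(x)>3N_B(x)$. A tuple is *bad* if it contains an exposed tuple, possibly itself, and *good* otherwise. These notions refer to the pair $(P,P')$.

**Lemma 6.1.**

*(i) On good tuples, $nR_S\le3N_S$ and $M_S\le3^mN_S\le3^mM_S[P]$.*

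*(ii) The minimal exposed tuples have total $M$-mass at most $C\Delta$. Hence $nR_S(\mathrm{bad})\le C\Delta$ for every $S$.*

*(iii) For any law $Q$, $\Delta_n(P,P')\le C\{\Delta_n(P,Q)+\Delta_n(Q,P')\}$.*

*Proof.* Part (i) follows by comparing $M_S$ and $N_S$ block by block.

At a minimal exposed tuple, $M_B\le nR_B+3^mN_B\le CnR_B$ and $|D_B|=nR_B-2\kappa_B\ge nR_B/3$. So $M_B\le CD_B^2/M_B$ there. Summing proves (ii), because every bad tuple contains a minimal exposed one.

For (iii), first take tuples that are good for both $(P,Q)$ and $(P',Q)$. By (i), both $M_S[P+Q]$ and $M_S[P'+Q]$ are at most $CM_S$ there. These tuples therefore contribute at most the stated amount.

The remaining tuples contribute at most their $nR_S$-mass. Each contains a tuple $x\in E_B$ that is minimal among those exposed for either pair. Say $x$ is exposed for $(P,Q)$. Then $nP_B(x)\le M_B[P+Q](x)$. Moreover, either $x$ is also a minimal exposed tuple for $(P',Q)$, or $nP'_B(x)\le3M_B[Q](x)\le3M_B[P+Q](x)$. Now apply (ii) to both pairs. ∎

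### 6.2 Proof of the left inequality in Theorem 2.1

By continuity we may assume that $P$ and $P'$ have full support. Obtain $G_0$ from $G$, and $G_1$ from $G'$, by replacing bad fragments with the empty one. Put $G_t=(1-t)G_0+tG_1$, with generating function $g_t$. For a nonempty good $y\in E_U$, let
$$\lambda(y)=n\min\{G_0(y),G_1(y)\}=\theta^{|U|}(1-\theta)^{m-|U|}\kappa_U(y).$$
Since $\theta<1$, we have $\lambda\ge c\kappa_U$.

**Step 1: a representation of the difference.** We show that
$$n(g_1-g_0)=\sum_{r=1}^m\ \sum_{y_1,\dots,y_r}\psi_r(y_1,\dots,y_r)\prod_{l=1}^r\lambda(y_l)(z^{y_l}-1),\qquad \sum\psi_r^2\,\lambda^{\otimes r}\le C\Delta, \tag{6.2}$$
where the $y_l$ run over nonempty good fragments.

Let $e_S(x)$ be the coefficient of $w^x$ on the left, for $x\in E_S$. It vanishes if $x$ is bad. If $x$ is good, it equals $\theta^{|S|}D_S(x)-\epsilon_S(x)$, where
$$\epsilon_S(x)=n\sum_{y\supset x,\ y\text{ bad}}(G'-G)(y).$$
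We have $|\epsilon_S|\le M_S$, and $\sum|\epsilon_S|\le C\Delta$ by Lemma 6.1(ii). By Lemma 6.1(i), the function $f_S=e_S/N_S$ therefore satisfies $\sum f_S^2N_S\le C\Delta$.

In $e_S=f_SN_S$, expand $N_S$ over partitions $\{B_1,\dots,B_r\}$. In each block use the identity
$$w^{x_B}=\sum_{\emptyset\ne U\subset B}(-1)^{|B\setminus U|}(z^{x_U}-1).$$
For fixed nonempty $U_l\subset B_l$, the resulting coefficient of $\prod_l(z^{y_l}-1)$ is, up to sign,
$$a(y)=\sum_{x:\ x_{U_l}=y_l\ \forall l}f_S(x)\prod_l\kappa_{B_l}(x_{B_l}).$$
The marginal of $\kappa_B$ on $U$ is at most $\kappa_U$. So the Cauchy–Schwarz inequality gives $\sum_ya(y)^2/\prod_l\kappa_{U_l}(y_l)\le\sum f_S^2N_S$. Only good $y_l$ occur. Adding boundedly many such terms proves (6.2).

**Step 2: small $\Delta$.** Let $p_t=g_t^n$, so that $\dot p_t=n(g_1-g_0)g_t^{n-1}$. Let $h_r$ be the density, with respect to $G_t^{\otimes r}$, of the signed measure
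$$\sum_{y_1,\dots,y_r}\psi_r(y_1,\dots,y_r)\bigotimes_l\lambda(y_l)(\delta_{y_l}-\delta_\emptyset).$$
It has mean zero in each argument. Since $\lambda\le nG_t$ and $G_t(\emptyset)\ge(1-\theta)^m$, the map $\psi\mapsto h$ in one variable has norm at most $C\sqrt n$ from $L^2(\lambda)$ to $L^2(G_t)$. Taking tensor powers gives $\|h_r\|^2\le Cn^r\Delta$.

Let $U_r$ be the U-statistic with kernel $h_r$, computed from $n+r-1$ independent fragments of law $G_t$. By orthogonality, $EU_r^2\le\|h_r\|^2/\binom{n+r-1}{r}\le C\Delta$. The $r$th term of $\dot p_t(f)$ equals $E[U_rf(\omega)]$, where $\omega$ is the sum of these fragments.

The number of nonempty fragments is binomial, with success probability at most $q=1-(1-\theta)^m<1$. Its probabilities for $n+r-1$ trials are at most $C$ times those for $n$ trials at all values up to $(1+q)n/2$. The remaining values have probability at most $Ce^{-cn}$. Consequently
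$$|\dot p_t(f)|\le C\sqrt{\Delta\,\{p_t(f^2)+e^{-cn}\}}\qquad\text{whenever }|f|\le1. \tag{6.3}$$

Take $f=(p_1-p_0)/(p_1+p_0)$, where the ratio is formed table by table. Put
$$\chi=p_1(f)-p_0(f)=p_1(f^2)+p_0(f^2),\qquad V=e^{-cn}+\sup_tp_t(f^2).$$
Applying (6.3) to $f$ and to $f^2$ gives $\chi\le C\sqrt{\Delta V}$ and $V\le e^{-cn}+\chi+C\sqrt{\Delta V}$. Hence $\chi\le C(\Delta+e^{-cn})$.

The quantity $\chi$ bounds the squared Hellinger distance between $p_0$ and $p_1$. Restoring the bad fragments changes each law by at most $C\Delta$ in total variation. By the triangle inequality for Hellinger distance,
$$\rho_n(P,P')\ge1-C\Delta-Ce^{-cn}. \tag{6.4}$$

**Step 3: a Poisson number of records.** Let $\Lambda=\frac12\sum_y\lambda(y)(z^y-1)$, and put
$$\nu_t=e^{n(g_t-1)},\qquad \mu_t=e^{n(g_t-1)-\Lambda}.$$
Thus $\mu_t$ is the law of the sum of a Poisson process of fragments with intensity at least $\lambda/2$.

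We use the following property of multiple Wiener–Itô integrals [10, Chapters 12 and 18]. Let $\eta$ be a Poisson process with intensity $\beta$, and write $\nabla_yF(\eta)=F(\eta+y)-F(\eta)$. For bounded $F$,
$$E[I_k(\psi)F(\eta)]=\sum\psi(y_1,\dots,y_k)\prod_l\beta(y_l)\;E[\nabla_{y_1}\cdots\nabla_{y_k}F(\eta)],\qquad EI_k(\psi)^2\le k!\sum\psi^2\beta^{\otimes k}.$$
Apply this to the variables $y_2,\dots,y_r$ in (6.2), using a component of intensity $\lambda/2$ of the process behind $\mu_t$. With $u_t(y,\omega)=\sum_r2^{r-1}E[I_{r-1}(\psi_r(y,\cdot))\mid\omega]$, we obtain
$$\dot\mu_t(f)=\sum_{\omega,y}\mu_t(\omega)\lambda(y)u_t(y,\omega)\nabla_yf(\omega),\qquad \mathcal A:=\int_0^1\sum_{\omega,y}\mu_t\lambda u_t^2\,dt\le C\Delta. \tag{6.5}$$
Write $\mathcal A=\mathcal A_++\mathcal A_-$ according to the sign of $u_t$. Equation (6.5) is a continuity equation of the kind used in discrete optimal transport [12]. We now turn it into a bound on affinity.

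Start a Markov chain $\omega_t$ from $\mu_0$. Let it jump from $\omega$ to $\omega+y$ at rate $\lambda(y)u_t^+(y,\omega)$. Let it jump from $\omega+y$ to $\omega$ at rate $\lambda(y)u_t^-(y,\omega)\mu_t(\omega)/\mu_t(\omega+y)$. The laws $\mu_t$ have a common support, and by (6.5) they solve the forward equation.

The law of the minimal chain is therefore at most $\mu_t$. Its expected number of jumps is at most $\int\sum\mu_t\lambda|u_t|\,dt<\infty$. So it does not explode, and its law is $\mu_t$. In reversed time it jumps from $\omega$ to $\omega+y$ at rate $\lambda(y)u_t^-(y,\omega)$.

Let $\Pi_t$ be the sum, up to time $t$, of an independent Poisson stream of fragments of rate $\lambda/2$. The same random table can be written in two ways:
$$\Sigma=\omega_0+(\text{all births})+\Pi_1=\omega_1+(\text{all deaths})+\Pi_1 .$$
For bounded $f$, put $F_t(\omega)=\log E\,e^{f(\omega+\Pi_{1-t})}$. Evaluate $F_t$ at $\omega_0+(\text{births up to }t)+\Pi_t$. The drift of this process is
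$$\sum_y\frac{\lambda(y)}2\Big\{(1+2u_t^+)\nabla_yF_t-e^{\nabla_yF_t}+1\Big\}\le\sum_y\lambda(y)(u_t^+)^2,$$
because $(1+v)a-e^a+1\le v^2/2$ for $v\ge0$. By Jensen's inequality, $Ef(\Sigma)\le\log\nu_0(e^f)+\mathcal A_+$.

The same argument in reversed time, applied to $-f$, gives $-Ef(\Sigma)\le\log\nu_1(e^{-f})+\mathcal A_-$. Add the two inequalities, and let $f$ tend to $\frac12\log(\nu_1/\nu_0)$ through truncations. It follows that $\nu_0$ and $\nu_1$ have affinity at least $e^{-\mathcal A/2}$.

With a Poisson number of records of mean $n$, no bad fragment occurs with probability at least $e^{-C\Delta}$. Hence the laws $e^{n(g-1)}$ and $e^{n(g'-1)}$ have affinity at least $e^{-C\Delta}$.

**Step 4: return to $n$ records.** The fixed-size and Poisson models differ only in the law of the number $k$ of nonempty fragments. This is binomial $(n,q)$ in one and Poisson $(nq)$ in the other.

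Let $1\le a\le cn$. By Stirling's formula, the binomial probability is at least $e^{-Ca}$ times the Poisson probability when $|k-nq|\le\sqrt{an}$. The other values have Poisson probability at most $2e^{-ca}$. The overlap $\sum\min(p,p')$ of two laws lies between half their squared affinity and their affinity. Therefore
$$\rho_n(P,P')\ge e^{-Ca}\big(\tfrac12e^{-C\Delta}-4e^{-ca}\big).$$
Take $a$ to be a large multiple of $1+\Delta$. This gives $\rho_n\ge e^{-C(1+\Delta)}$ whenever $1+\Delta\le cn$.

Use this bound when $\Delta$ exceeds a small constant, and use (6.4) otherwise. When $1+\Delta>cn$, the left side of (2.2) is nonpositive for suitable constants. ∎

### 6.3 Proof of the right inequality in Theorem 2.1 and of Theorem 2.2(i)

Here $0<\theta\le1$. We work modulo all products $w_ew_{e'}$ with $e,e'$ in the same column. An element of this algebra has the form $a=\sum_B\sum_{x\in E_B}a_B(x)w^x$. For a function $\psi$ on $E_A$, put
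$$\langle\psi,a\rangle=\sum_x\psi(x)a_A(x),\qquad \|a\|^2=\sum_B\sum_x\frac{a_B(x)^2}{M_B(x)}.$$
Absolute values and inequalities are taken coefficient by coefficient. Let $M$ be the element with components $M_B$ for $B\neq\emptyset$ and no constant term. From (6.1) and the finite geometric series for $g^{-1}$,
$$\|ab\|\le C\|a\|\|b\|,\qquad M^2\le CM,\qquad\|g^{-1}\|\le C,\qquad|g^{-1}|\le1+CM/n .$$

Fix a nonempty $S$. Write $\phi=\phi_S$ and $\delta=\sum_{\emptyset\ne B\subsetneq S}\Delta_B$. Let $\|a\|_<$ be the part of the norm coming from the sets $B\subsetneq S$. Our statistic is the Appell-type polynomial
$$T(\omega)=\langle\phi,\ z^\omega g^{-n}\rangle .$$

Let $Y_1,\dots,Y_n$ be fragments adapted to a filtration, and put $\bar z_i=E[z^{Y_i}\mid\mathcal F_{i-1}]$. The coefficient $\bar z_{i,B}(x)$ is the conditional probability that $x\subset Y_i$. We call the sequence *tame* if $\bar z_i\le1+6M/n$ for all $i$. Independent fragments from $P$, or from $P'$, are tame.

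**Lemma 6.2.** *For a tame sequence and a fixed element $b$ with $\|b\|\le C$, let $V_i=\prod_{j\le i}\{1+(z^{Y_j}-\bar z_j)b\}$. Then $E\langle\psi,V_i\rangle^2\le C\sum\psi^2M_A$ for every $A$ and every $\psi$ on $E_A$.*

*Proof.* We use induction on $|A|$, the empty set being trivial. If the claim holds for all subsets of $A'$, then Cauchy–Schwarz and (6.1) give, for fixed $a$ and $\psi$ on $E_{A'}$,
$$E\langle\psi,aV_i\rangle^2\le C\|a\|^2\sum\psi^2M_{A'}. \tag{6.6}$$
For $A\neq\emptyset$, the process $\langle\psi,V_i\rangle$ is a martingale starting at zero. By tameness, its $j$th increment has conditional variance at most
$$\frac Cn\sum_{\emptyset\ne B\subset A}\ \sum_{x\in E_B}M_B(x)\,\langle\psi(x,\cdot),bV_{j-1}\rangle^2 .$$
Apply (6.6) with $A'=A\setminus B$, use (6.1), and sum over $j$. ∎

**Step 1: the polynomial bound.** Under $P$, Lemma 6.2 with $b=g^{-1}$ gives $ET=0$ and $\operatorname{Var}T\le C\Delta_S$.

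Under $P'$, write $z^\omega g^{-n}=(1+v/n)^nV_n$, where $V_n=z^\omega g'^{-n}$ and $v=n(g'-g)g^{-1}$. The element $v$ has no constant term, and
$$\|v\|_<^2\le C\delta,\qquad |\langle\phi,v\rangle-\theta^{|S|}\Delta_S|\le C\sqrt{\Delta_S\delta}. \tag{6.7}$$
Expand $(1+v/n)^n$. Only proper components of $v$ enter $\langle\phi,v^r\rangle$ for $r\ge2$, or the variance of $T$. Using (6.6), we get
$$|E'T-\theta^{|S|}\Delta_S|\le C\sqrt{\Delta_S(\delta+\delta^m)},\qquad \operatorname{Var}'T\le C\Delta_S(1+\delta^m).$$

For two laws $p,p'$ with affinity $\rho$,
$$\rho\,(E'T-ET)=\sum(T-ET)\sqrt{pp'}-\sum(T-E'T)\sqrt{pp'} .$$
Since $(T-ET)\sqrt p$ is orthogonal to $\sqrt p$, the first sum is at most $\{(1-\rho^2)\operatorname{Var}T\}^{1/2}$ in absolute value. The second is bounded in the same way. (The resulting inequality is that of Nishiyama [14].)

Assume $\rho_n>0$ and put $\zeta=\rho_n^{-2}-1$. We conclude that
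$$\Delta_S\le C\{\delta+\delta^m+\zeta(1+\delta^m)\}.$$
Induction on $|S|$ gives $\Delta\le C(\zeta+\zeta^C)\le(1+\zeta)^{C'}-1$. Hence $\rho_n\le(1+\Delta)^{-c}$.

**Step 2: degrees.** For the exponential bound we show that $ET$ is stable when the law of the fragments is tilted. Consider a tame sequence and a tuple $x\in E_B$, where $\emptyset\neq B\subset S$. Define its degree by
$$h_i(x)=\big\langle|\phi(x,\cdot)|,\ z^{Y_1+\dots+Y_i}(1+M)\big\rangle .$$
Since $|\phi|\le nR_S/M_S$, inequality (6.1) gives $h_0(x)\le nR_B(x)/M_B(x)\le1$. For $K\ge1$ put
$$\mathcal E_K=\sum_{\emptyset\ne B\subset S}\ \sum_{x\in E_B}M_B(x)\ \sup E(h_n(x)-K)_+ ,$$
where the supremum is over tame sequences. We claim that
$$\mathcal E_K\le1\ \text{ for }K=C(\log en)^{m-1},\qquad\text{and}\qquad \mathcal E_K\le C\Delta_S/K\ \text{ if }m\le2,\ K\ge C. \tag{6.8}$$

The argument is an induction in the manner of Kim and Vu [9]. We have
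$$h_i(x)-h_{i-1}(x)=\sum_yh_{i-1}(x\cup y),$$
where $y$ runs over the nonempty sub-tuples of $Y_i$ with columns in $S\setminus B$. By tameness and $M^2\le CM$, this increment has conditional mean at most $C_1h_{i-1}(x)/n$.

Fix $H\ge1$ and put $\gamma_i=(1+2C_1/n)^{-i}$. The process $\exp(\gamma_ih_i(x)/H)$, set to zero once an increment exceeds $H$, is a supermartingale. So for $u\ge1$, the probability that $h_n(x)>CHu$ with no increment exceeding $H$ is at most $e^{-u}$. By tameness, the probability that some increment exceeds $H$ is at most
$$Cn^m\max_y\Pr\{h_n(x\cup y)>2^{-m}H\}.$$
When $B=S$ we have $h_n=|\phi|\le1$. Induction on $r=|S\setminus B|$ now gives $\Pr\{h_n(x)>Cu^r\}\le Cn^{mr}e^{-u}$. Since $r\le m-1$ and $M_B$ has mass at most $Cn^m$, integration proves the first claim.

For $m\le2$, only the case $|S|=2$, $|B|=1$ contributes. There $h_n(x)$ is at most $7$ plus a martingale of variance at most $6\sum\phi(x,\cdot)^2M_{S\setminus B}$. This proves the second claim.

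**Step 3: the mean under a tame sequence.** Let $g^*$ be either $g$ or $g'$. Define the *cost* of a tame sequence relative to $g^*$ by $\Gamma=n\sum_iE\|\bar z_i-g^*\|^2$. We claim that its table satisfies
$$\big|ET-\langle\phi,n(g^*-g)\rangle\big|\le C\sqrt{\Delta_S(\Gamma+\delta)}+C(\delta+K\Gamma+\mathcal E_K). \tag{6.9}$$

Put
$$\beta_i=(z^{Y_i}-\bar z_i)g^{-1},\quad a_i=n(\bar z_i-g)g^{-1},\quad W_i=\prod_{j\le i}\Big(1+\beta_j+\frac{a_j}n\Big),\quad V_i=\prod_{j\le i}(1+\beta_j).$$
Then $T=\langle\phi,W_n\rangle$, so $ET=\frac1n\sum_iE\langle\phi,a_iW_{i-1}\rangle$. Into this we insert
$$W_{i-1}=1+(V_{i-1}-1)+\frac1n\sum_{j<i}a_jW_{j-1}\prod_{j<l<i}(1+\beta_l). \tag{6.10}$$
Split $a_i$ into the fixed part $n(g^*-g)g^{-1}$ and the random part $n(\bar z_i-g^*)g^{-1}$. The fixed part is $0$ or $v$. The squared norm of the random part, averaged over $i$, has mean at most $C\Gamma$. Both parts are bounded by $CM$ in absolute value.

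By (6.7), the first term of (6.10) contributes $\langle\phi,n(g^*-g)\rangle$ with an error of at most $C\sqrt{\Delta_S(\Gamma+\delta)}$.

For the second term, Cauchy–Schwarz gives
$$|\langle\phi,a_i(V_{i-1}-1)\rangle|\le\|a_i\|_<\Big(\sum_{\emptyset\ne B\subsetneq S}\sum_xM_B(x)\langle\phi(x,\cdot),V_{i-1}\rangle^2\Big)^{1/2}.$$
By Lemma 6.2 and (6.1), it also contributes at most $C\sqrt{\Delta_S(\Gamma+\delta)}$.

In the third term, each factor $1+\beta_l$ or $1+\beta_l+a_l/n$ is bounded in absolute value by $z^{Y_l}(1+CM/n)$. Their product is therefore bounded by $Cz^\omega(1+M)$. Write the components of $\bar a=\frac1n\sum_i|a_i|$ as $\alpha_BM_B$. Using $2\alpha_B\alpha_{B'}\le\alpha_B^2+\alpha_{B'}^2$ and $M^2\le CM$, the contribution is at most
$$CE\langle|\phi|,\ \bar a^2z^\omega(1+M)\rangle\le CE\sum_{\emptyset\ne B\subsetneq S}\sum_xM_B(x)\,\alpha_B(x)^2\,h_n(x).$$
Step 2 shows that $Eh_n(x)\le C$, so the fixed part of $\alpha_B$ contributes at most $C\delta$. The random part is bounded by $C$. Writing $h_n\le K+(h_n-K)_+$ shows that it contributes at most $C(K\Gamma+\mathcal E_K)$. This proves (6.9).

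**Step 4: deleting entries.** Let $\omega$ be the table of a tame sequence, and let $\omega^\circ$ be any random sub-table. Write $|\omega-\omega^\circ|$ for the number of deleted entries. We claim that
$$E|T(\omega)-T(\omega^\circ)|\le CK\,E|\omega-\omega^\circ|+C\mathcal E_K. \tag{6.11}$$

Entries in columns outside $S$ do not affect $T$. Since $|g^{-n}|\le C(1+M)$, deleting any other entry $e$ from a sub-table of $\omega$ changes $T$ by at most $Ch_n(e)$. If $e$ belongs to $Y_i$, then $h_n(e)=\sum_xh^{(i)}(x)$. Here $x$ runs over the tuples with columns in $S$ such that $e\in x\subset Y_i$, and $h^{(i)}$ is the final degree computed with $Y_i$ erased.

Modify the process by drawing $Y_i$ conditionally on containing $x$, whenever this is possible. The sequence with $Y_i$ erased is still tame under the modified law $\tilde E$. Moreover,
$$E\big[1_{x\subset Y_i}(h^{(i)}(x)-K)_+\big]=\tilde E\big[\bar z_{i,B}(x)(h^{(i)}(x)-K)_+\big]\le\frac{6M_B(x)}n\,\tilde E(h^{(i)}(x)-K)_+ .$$
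Summing over $i$ and $x$ proves (6.11).

**Step 5: from affinity to tame sequences.** Fix $\tau\ge0$. Let $p$ be a finite mixture of the table laws of distributions $Q$ with $\Delta_n(Q,P)\le\tau$. Let $p'$ be such a mixture for $P'$. Suppose that their affinity is $e^{-b}>0$. The law $p^*=e^b\sqrt{pp'}$ satisfies
$$\mathrm{KL}(p^*\|p)+\mathrm{KL}(p^*\|p')=2b .$$

We spread this entropy over the records, as in Marton's coupling method [13]. Under $p$, reweight the joint law of $(Q,Y_1,\dots,Y_n)$ by $p^*(\omega)/p(\omega)$. The table now has law $p^*$. Let $G_Q$ be the fragment law of $Q$, and let $q_i$ be the new conditional law of $Y_i$ given $Q$ and the past. The chain rule gives $\sum_iE\,\mathrm{KL}(q_i\|G_Q)\le2b$.

In the rest of this step, good and bad refer to the pair $(Q,P)$. Erase $Y_i$ if it is bad. Otherwise erase it with probability $(1-2G_Q(Y_i)/q_i(Y_i))_+$. On nonempty fragments the resulting conditional law is $\tilde q_i=\min(q_i,2G_Q)1_{\mathrm{good}}$. On good tuples, $nQ_B\le3M_B[P]\le3M_B$, so the new sequence is tame.

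We have the elementary inequality
$$(\min(t,2)-1)^2+(t-2)_+\le C(t\log t-t+1). \tag{6.12}$$
Together with Lemma 6.1(ii), it shows that the expected number of erased entries is at most $C(b+\tau)$.

To bound the cost, let $\hat g_Q$ be the generating function of $G_Q$ with bad fragments erased. For good $x\in E_B$, Cauchy–Schwarz gives
$$(\bar z_i-\hat g_Q)_B(x)^2\le Q_B(x)\sum_{y\supset x,\ y\text{ good}}\frac{(\tilde q_i-G_Q)^2}{G_Q}(y).$$
For bad $x$ the left side is zero. Hence $n\|\bar z_i-\hat g_Q\|^2\le C\,\mathrm{KL}(q_i\|G_Q)$ by (6.12).

Next consider $n(\hat g_Q-g)$. On good tuples it differs from $\theta^{|B|}n(Q_B-P_B)$ by a term that is bounded by $3M_B$ and has total mass at most $C\tau$. Also $M_B[Q+P]\le CM_B$ there. On bad tuples it is bounded by $nP_B\le M_B$ and has total mass at most $C\tau$. Thus $\|n(\hat g_Q-g)\|^2\le C\tau$, and the cost relative to $g$ is at most $C(b+\tau)$.

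**Step 6: conclusion.** Carry out Step 5 for both $p$ and $p'$, and couple the two constructions through their common table of law $p^*$. We obtain two tame sequences whose tables differ in at most $C(b+\tau)$ entries on average. Their costs, relative to $g$ and $g'$ respectively, are at most $C(b+\tau)$.

Apply (6.9) to each sequence. Apply (6.11) to each, with $\omega^\circ$ the intersection of the two tables. Since $\langle\phi,n(g'-g)\rangle=\theta^{|S|}\Delta_S$, we get
$$\theta^{|S|}\Delta_S\le C\sqrt{\Delta_S(b+\tau+\delta)}+C\{\delta+K(b+\tau)+\mathcal E_K\}.$$
The constants here do not depend on $K$. Choose $K$ to be a large multiple of $L$. By (6.8), $\Delta_S\le C\delta+CL(b+\tau+1)$. Induction on $|S|$ yields
$$\Delta\le C_2L(b+\tau+1). \tag{6.13}$$

Take $\tau=\Delta/(2C_2L)$. Then any two mixtures $p,p'$ as above have affinity, and hence overlap, at most $e^{1-\tau}$. The minimax theorem on the finite space of tables gives the test in Theorem 2.2(i).

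In particular, $-\log\rho_n\ge c\Delta/L-1$. Step 1 gives $-\log\rho_n\ge c\min(1,\Delta)$. Together these give $-\log\rho_n\ge c\Delta/L$, which completes Theorem 2.1. ∎

### 6.4 Proof of Theorem 2.2(ii)

We use the tournament of Le Cam and Birgé [3, 11]. Run the test of part (i) on every pair of candidates. Give each candidate a score equal to its largest $\Delta_n$-distance from a candidate that beats it, or zero if there is none. Let $\hat P$ have the least score.

Let $P^*$ be a candidate closest to $P$, and put $t=CL\{\Delta_n(P^*,P)+\log(eJ/\alpha)\}$. By part (i) and a union bound, with probability at least $1-\alpha$ the candidate $P^*$ beats every candidate farther than $t$ from it. Then both $P^*$ and $\hat P$ have score at most $t$. If they differ, one of them beat the other, so $\Delta_n(\hat P,P^*)\le t$. Now apply Lemma 6.1(iii). ∎

### 6.5 Proof of Theorem 2.3

Let $f_r$ be the joint density and $f$ the common marginal density. Uniformly for $|r|\le r_0$,
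$$|\partial_r\log f_r|\le C,\qquad \frac{f_r(x)}{f(x_1)f(x_2)}\le C(1+|x|)^\nu,\qquad \Pr\{(1+|X|)^\nu>u\}\le C/u .$$
Therefore
$$\Delta_n(P_r,P_{r'})\le C(r-r')^2\,E\min\{n,(1+|X|)^\nu\}\le C(r-r')^2\log n .$$
If $|r-r'|$ is a small multiple of $(\log n)^{-1/2}$, Theorem 2.1 gives $\rho_n\ge1/2$ for large $n$. The two-point method gives the lower bound.

For the upper bound, put $s_t(a)=\operatorname{sign}(a)1_{|a|>t}$ and
$$\psi(a,b)=\int_1^{n^{1/\nu}}s_t(a)s_t(b)\,t^{\nu-1}dt .$$
Let $U$ be the sum of $\psi(a,b)/(n\theta^2)$ over all released $a$ in the first column and $b$ in the second. Since $\psi$ is odd in each argument, the pairs from different records form a degenerate U-statistic. Hence $E_rU=E_r\psi$.

Also $|\psi|\le\min(|a|^\nu,|b|^\nu,n)/\nu$. So $E\psi^2\le C\log n$ for independent arguments, and $E_r\psi^2\le Cn$. It follows that $\operatorname{Var}_rU\le C\log n$.

Write $X=Z/\sqrt V$, where $Z$ is bivariate normal with density $\varphi_r$ and $\nu V$ is an independent $\chi^2_\nu$ variable. Plackett's identity [16] states that $\partial_r\Pr(Z_1>a,Z_2>b)=\varphi_r(a,b)$. For $t\ge1$ it gives
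$$\partial_rE_r[s_t(X_1)s_t(X_2)]=2E\big[\varphi_r(t\sqrt V,t\sqrt V)+\varphi_r(t\sqrt V,-t\sqrt V)\big]\ge c\Pr(V\le t^{-2})\ge ct^{-\nu}.$$
Thus $\partial_rE_rU\ge c\log n$. Choose $\hat r\in[-r_0,r_0]$ so that $E_{\hat r}U$ is closest to the observed $U$. Its mean squared error is at most $C\log n/(\log n)^2$. ∎

### 6.6 Proof of Theorem 2.4

For each entry of column $j$, choose a tuple of released entries on $S$ that contains it, with probability proportional to $\ell_S$. Condition on a record with value $x\in E_S$ whose cells in $S$ are all retained.

Classify the competing tuples by the set $B\ni j$ of entries that they take from this record. The tuples on $S\setminus B$ formed from the other records have mean measure at most $M_{S\setminus B}$. Also $\ell_S\cdot(nR_B\otimes M_{S\setminus B})\le nR_S$. Taking marginals on $B$ gives $\int\ell_S(x_B,\cdot)\,dM_{S\setminus B}\le1$ for $R_B$-almost every $x_B$.

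The total weight of all competing tuples therefore has conditional mean at most $2^{|S|-1}$. By Jensen's inequality, the guess is correct with probability at least $2^{1-|S|}\ell_S(x)$. Sum over the records and over the two laws, and use $n\int\ell_S\,dR_S\ge\Delta_S$. ∎

### 6.7 Proof of Theorem 4.1

We show that there are $0<\theta_-<\theta_+<1$ with two properties. The release can be generated from the $\theta_+$-table, and the $\theta_-$-table can be generated from the release. In both cases the rule does not involve $P$ and fails with probability at most $Ce^{-cn}$. This suffices, because processing cannot decrease affinity, and an error $\varepsilon$ in total variation changes affinity by at most $C\sqrt\varepsilon$.

In (a) and (b), each column shows the values of a set of records. These sets are independent and are uniform given their sizes. The order and the pattern of repetitions are independent of the data. In (a), continuity lets us recognise repeated donors.

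The sizes concentrate exponentially around $(1-e^{-1})n$ and $\alpha n$ respectively. A uniformly chosen subset of a uniform set is again uniform. So in either direction we may draw the required sizes and subsample each column, provided $\theta_-$ and $\theta_+$ lie on opposite sides of the limiting fraction.

In (c), the variable $X_{i0}$ is shown independently with probability $1-p^m$. Column $0$ determines the number of donors needed in every other column. Given these numbers, the donors are uniform and independent. The number of distinct donors in each column concentrates exponentially around $(1-e^{-p})n$.

Choose $\theta_-$ below and $\theta_+$ above both $1-p^m$ and $1-e^{-p}$. To generate the release, thin column $0$, place its entries in random rows, and fill the swapped cells as in (a). Conversely, to generate the $\theta_-$-table, thin column $0$ and subsample the distinct donors. Finally, withholding the identity of the swapped cells can only increase affinity. ∎
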